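# Physics-Informed Neural Networks: Sharp Width Thresholds for Strict Local Minima of Non-linear PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear PDE, about one neuron per collocation point removes all strict non-global local minima from the loss of a two-layer Physics-Informed Neural Network (PINN). We show that this rule fails for non-linear PDEs, and we find its replacement. With $N$ collocation points and $M$ boundary points, where $C\sqrt N\le M=o(N)$, the necessary and sufficient width is $(q+o(1))N$ for an integer $q$ determined by the equation. We obtain $q=2$ for the Klein-Gordon, Allen-Cahn and Burgers equations, $q=3$ for steady Navier-Stokes in stream-function form, and $q=d$ for quadratic Hamilton-Jacobi equations in $d$ variables. The results hold for Tanh and Sigmoid, and for Softplus in the last two cases. The local minima that we construct have a positive definite Hessian in all parameters, occur on an open set of data, and coexist with networks of zero loss. For Klein-Gordon, the residual loss alone has threshold $2N-O(\sqrt N)$.

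## 1 Introduction

PINNs [Raissi et al., 2017] turn a differential equation into a non-convex least-squares problem. For a boundary value problem
$$\mathcal D[u]=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,$$
a network $\hat u$ is fitted at collocation points $x^i$ and boundary points $z^l$ by minimizing
$$\phi=\underbrace{\sum_{i=1}^N\big(\mathcal D[\hat u](x^i)-f_i\big)^2}_{\text{residual loss }\phi_r}+\underbrace{\sum_{l=1}^M\big(\hat u(z^l)-g_l\big)^2}_{\text{boundary loss }\phi_b}.\tag{1}$$

Hosseini Dashtbayaz et al. [2024] studied $\phi_r$ for linear operators of order $k$ and activations with a bijective $k$-th derivative. Their Theorem 2 states that, from width $N$ on, critical points that are non-degenerate in the output layer have zero loss. On the non-linear Klein-Gordon, Burgers and Navier-Stokes equations, they observed less consistent gains from width and left the analysis open.

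A short computation suggests why the non-linear case may differ. Let $\mathcal D[u]=\Box u+u^3$ with $\Box=\partial_t^2-\partial_y^2$, and let $r_i$ be the residual at $x^i$. If a change of the output weights adds $sv$ to $\hat u$, then
$$\frac12\frac{d^2\phi_r}{ds^2}\Big|_{s=0}=\sum_i(\Box v+3\hat u^2v)^2(x^i)+6\sum_i r_i\,\hat u(x^i)\,v(x^i)^2 .$$
The first sum has rank at most $N$, as for a linear equation. The second can supply $N$ further directions of positive curvature. This count does not yet give a local minimum, because every hidden neuron must also be stationary and stable. Those conditions far outnumber the target values that we can choose.

In this work, we show that the extra curvature can be used almost entirely. The reason lies in the geometry of PINN data: $m^2$ different neurons can have only $m$ different restrictions to each of two sides of the domain. As a result, $O(m)$ boundary points can hold all of them in place.

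Our contributions are the following. (1) If the equation becomes affine once $q-1$ linear differential expressions are frozen, then width $qN+M$ removes all strict local minima of positive loss. (2) Under a curvature condition, which we verify for five standard equations, such minima exist at every width up to $qN$. (3) For Klein-Gordon, they exist for the residual loss alone up to width $2N-O(\sqrt N)$.

## 2 Related Works

### 2.1 Wide Neural Networks

In supervised learning, a width of about the sample size $N$ makes non-degenerate critical points global [Nguyen and Hein, 2017]. It also removes spurious valleys [Venturi et al., 2019] and strict suboptimal minima [Li et al., 2022]. Our upper bound adapts the perturb-and-descend argument of Li et al. Non-strict suboptimal minima survive at all widths [Ding et al., 2019; Petzka and Sminchisescu, 2018], so strictness is essential for a threshold to exist.

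### 2.2 Constructions of Local Minima

The closest lower bounds that we know are those of Li et al. [2022]. They reach width $N-1$ with an activation designed for the purpose. For a prescribed smooth activation, their theorem treats a single neuron. Venturi et al. [2019] construct spurious valleys for adversarial data distributions.

We borrow two ideas. The first is to choose the residuals so that each neuron sees a definite Hessian, as in Ding et al. [2019]; the role of that Hessian goes back to Fukumizu and Amari [2000]. The second is to test positivity only on the kernel of the Jacobian, as in the prestress stability of Connelly and Whiteley [1996].

### 2.3 Physics-Informed Neural Networks

Kernel-based convergence guarantees are available for linear equations and constraints [Gao et al., 2023; Lyu, 2026]. Bonfanti et al. [2024] showed that, for non-linear equations, the second-order part of the Hessian remains relevant at infinite width. Chaudhry [2026] studied the interaction of width and non-linearity empirically, and Rowan and Murphy-Blanchard [2026] encountered no bad local minima in their experiments. We know of no earlier construction of strict suboptimal minima for a PINN with more neurons than training points.

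## 3 Strict Local Minima of the PINN Loss

This section states the general upper and lower bounds. Their proofs are in the Appendix.

### 3.1 Notation and Setup

Let $\Omega=(0,1)^d$ with $d\ge2$, and write $x=(t,y)$ with $y\in\mathbb R^{d-1}$. A two-layer network of width $n$ is
$$\hat u(x)=\sum_{j=1}^n a_j\,\sigma(w_j\cdot x+b_j)+b_{\rm out},$$
and $\mathcal W$ denotes all its parameters. We write $\alpha_j$ for the first coordinate of $w_j$. The *training data* consist of distinct points $x^i\in\Omega$ and $z^l\in\partial\Omega$, together with real targets $f_i$ and $g_l$.

We consider operators
$$\mathcal D[u]=\mathcal L_0u+G(\mathcal L_1u,\dots,\mathcal L_pu),\tag{2}$$
where $G$ is a polynomial and $\mathcal L_0,\dots,\mathcal L_p$ are linearly independent linear differential operators with constant coefficients. The identity is allowed as one of them.

Throughout, $\sigma$ is Tanh or Sigmoid. It may also be Softplus if $u$ does not occur undifferentiated in $\mathcal D$. Tanh and Sigmoid networks differ by an invertible linear change of parameters, so we work with Sigmoid in place of Tanh.

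**Definition 1 (Trap).** A *non-degenerate minimum* is a critical point with a positive definite Hessian. A *trap* is a non-degenerate minimum, with respect to all parameters, at which the loss is positive.

A trap is a strict local minimum, and it is non-degenerate on every subset of the parameters. Gradient descent with a small step size converges to it from all nearby initializations.

### 3.2 A Sufficient Width

**Theorem 1.** *Suppose that $G$ is affine in its remaining arguments whenever its first $q-1$ arguments are fixed. Let $n\ge qN+M$, and let the training data be arbitrary. Then from almost every $\mathcal W$ there is a line segment, changing only the output weights, along which the loss equals $(1-s)^2\phi(\mathcal W)$ for $0\le s\le1$. In particular, $\phi$ has no strict local minimum of positive loss.*

A linear equation has $q=1$, and for $M=0$ we recover the width $N$. The rest of this section shows when the factor $q$ is necessary.

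### 3.3 Valleys of the Boundary Loss

We first note that loss terms can be reweighted, and new ones added, without destroying a trap.

**Lemma 1.** *Let $C_i$ be finitely many smooth functions of $\mathcal W$, and let $\kappa_i\ge0$. If $\sum_i\kappa_i(C_i-c_i)^2$ has a trap at $\overline{\mathcal W}$, then so does $\sum_i(C_i-c_i')^2$ for suitable targets $c_i'$.*

Now fix finitely many parallel segments $E_e=(0,1)\times\{v_e\}$, where the points $v_e$ are distinct and affinely span $\mathbb R^{d-1}$. On $E_e$, a neuron with $w=(\alpha,w')$ is the function $\sigma(\alpha t+c)$, where $c=b+w'\cdot v_e$. We call $\tau_e(w,b)=(\alpha,c)$ its *trace* and $-c/\alpha$ its *centre*.

**Definition 2 (Aligned Network).** A parameter $\overline{\mathcal W}$ is *$H$-aligned* if all $\alpha_j>0$, all $a_j\ne0$, and on each segment:

1. at most $H$ different centres occur;
2. neurons with the same centre have the same trace and output weights of the same sign.

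The neurons with a given centre on a given segment form a *group*. The *valley* through $\overline{\mathcal W}$ is the affine space obtained by varying only the output weights while preserving their sum over every group.

For use in Section 4, the next lemma allows $b_{\rm out}$ to be replaced by a function from a finite-dimensional space $\mathcal V$ of smooth functions. We call $\mathcal V$ *admissible* if its elements are affine on each segment and only the zero element vanishes on all segments. The constants are admissible.

**Lemma 2.** *Let $\mathcal V$ be admissible and let $\overline{\mathcal W}$ be $H$-aligned. Let $\Lambda(\mathcal W)$ be a smooth function whose restriction to the valley has a non-degenerate minimum at $\overline{\mathcal W}$. Then there are points $z^l$, at most $6H+2$ on each segment, targets $g_l$, and $\eta>0$ such that*
$$\eta\Lambda+\sum_l(\hat u(z^l)-g_l)^2$$
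*has a non-degenerate minimum in all parameters at which the sum over $l$ is positive.*

**Remark 1.** The number of points depends on the number of groups and not on the width. We will take $H=O(\sqrt n)$.

### 3.4 Traps of Wide PINNs

It remains to make the residual loss curve upwards along a valley. We use steep neurons, for which only the leading part of the equation matters.

Write $\mathcal D[u]=F(Ju)$. Here the *jet* $Ju$ lists the derivatives $\partial^\gamma u$ up to the order of $\mathcal D$, omitting $\gamma=0$ for Softplus. Given $\lambda\in\mathbb R$, assign the degree $\lambda+|\gamma|$ to $\partial^\gamma u$. Let $F_\lambda$ be the sum of the monomials of $F$ of the largest total degree, and call that degree $\beta$.

The jet of a neuron at the origin is
$$\Phi(w,b)=\big(w^\gamma\sigma^{(|\gamma|)}(b)\big)_\gamma .$$
It tends to $0$ as $b\to-\infty$ and to a finite limit $\Pi(w)$ as $b\to+\infty$.

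**Assumption 1 (Curvature of Order $q$).** There are $\lambda\in\mathbb R$ and neurons $(w_1,b_1),\dots,(w_q,b_q)$ with all $\alpha_l>0$ that have the following property. For every jet $\zeta$, the polynomial
$$P(a)=F_\lambda\Big(\zeta+\sum_{l=1}^q a_l\Phi(w_l,b_l)\Big),\qquad a\in\mathbb R^q,$$
has a point at which $\nabla^2P$ is positive or negative definite on $(\nabla P)^\perp$.

This condition concerns a single point and does not involve $N$. Let $\Phi$ and $\Pi$ also denote the matrices with columns $\Phi(w_l,b_l)$ and $\Pi(w_l)$. The next lemma extends the condition to a row of points.

**Lemma 3.** *Let Assumption 1 hold and let $m\ge2$. There are vectors $a_1^*,\dots,a_m^*\in\mathbb R^q$ with sum zero and no zero entries, weights $\kappa_j>0$, and numbers $f_j$ such that*
$$\Lambda_0(a_1,\dots,a_{m-1})=\sum_{j=1}^{m-1}\kappa_j\Big(F_\lambda\Big(\Phi a_j+\Pi\sum_{j'<j}a_{j'}\Big)-f_j\Big)^2$$
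*has a positive definite Hessian at $(a_1^*,\dots,a_{m-1}^*)$.*

This point need not be critical. To obtain a critical point, we repeat the row $m$ times and align the neurons by rows on one boundary segment and by columns on another. Fixed row sums decouple the copies. Fixed column sums make their gradients cancel. Lemma 2 then gives our main result.

**Theorem 2.** *Let Assumption 1 hold, and let $M\ge32qd\sqrt N$. For every width $1\le n\le qN$, there is a non-empty open set of training data for which $\phi$ has a trap.*

**Remark 2.** These data come from a solvable PDE. By Hermite interpolation and the form (2), any training data are the values of $\mathcal D[u^*]$ and $u^*$ for some polynomial $u^*$. By Lemma 1, further terms, such as initial velocities, can be added to the loss with suitable targets.

## 4 On the Role of the Boundary Loss

Theorem 2 uses the boundary loss, whereas Hosseini Dashtbayaz et al. [2024] consider $\phi_r$ alone. For the Klein-Gordon equation of their experiments, the boundary loss can be removed. Where $\hat u$ is close to a large value $U$, a perturbation $v$ changes the residual by about $3U^2v$. A collocation point there acts like a Dirichlet point, and one extra neuron creates such regions.

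**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $d=2$, let $\mathcal D[u]=u_{tt}-u_{yy}+u^3$, and let $\sigma$ be Tanh or Sigmoid. If*
$$N\le n\le2N-C\sqrt N,$$
*then, on a non-empty open set of collocation data, $\phi_r$ has a trap and also attains the value zero. If $n\ge2N$, then $\phi_r$ has no strict local minimum of positive loss for any data.*

Thus the conclusion of their Theorem 2 cannot be extended to this equation, with these activations, at any width $cN$ with $1\le c<2$.

## 5 Thresholds for Standard Equations

Table 1 lists the equations that we treat. In each case, freezing the indicated $q-1$ expressions makes the equation affine, so Theorem 1 applies. We now verify Assumption 1 with the same $q$.

| Equation | $\mathcal D[u]$ | Frozen | $\lambda$ | $q$ |
|---|---|---|---|---|
| Klein-Gordon | $u_{tt}-u_{yy}+u^3$ | $u$ | $1$ | $2$ |
| Allen-Cahn | $u_t-\nu u_{yy}+u^3-u$ | $u$ | $1$ | $2$ |
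| Burgers | $u_t-\nu u_{yy}+uu_y$ | $u$ | $1$ | $2$ |
| Navier-Stokes | $-\nu\Delta^2u+u_y\Delta u_t-u_t\Delta u_y$ | $u_t,u_y$ | $0$ | $3$ |
| Viscous Hamilton-Jacobi | $u_t-\nu\Delta_yu+\Vert\nabla_yu\Vert^2$ | $\nabla_yu$ | $0$ | $d$ |
| Inviscid Hamilton-Jacobi | $u_t+\Vert\nabla_yu\Vert^2$ | $\nabla_yu$ | $-1$ | $d$ |

*Table 1: Here $\nu>0$, and $d=2$ in the first four rows. For Navier-Stokes, $u$ is the stream function of a steady flow and both coordinates are spatial.*

The functions $w^\gamma\sigma^{(|\gamma|)}(b)$ are linearly independent on $\{\alpha>0\}$. Hence the vectors $\Phi(w,b)$ with $\alpha>0$ span the space of jets.

### 5.1 Klein-Gordon, Allen-Cahn and Hamilton-Jacobi Equations

Here $F_\lambda$ depends on exactly $q$ independent linear forms of the jet. Choose $q$ neurons on which these forms give an invertible matrix. For any $\zeta$, an invertible affine change of $a$ turns $P$ into
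$$s_0+s_1^3\qquad\text{or}\qquad s_0+s_1^2+\dots+s_{d-1}^2.$$
At $s_1=1$, the Hessian is positive semidefinite and its kernel is the $s_0$-axis. Since $\partial P/\partial s_0=1$, it is positive definite on $(\nabla P)^\perp$.

### 5.2 Burgers and Navier-Stokes Equations

Here $P$ is quadratic, and its Hessian $B$ does not depend on $\zeta$. It suffices that $B$ be invertible and definite on some hyperplane. Indeed, $\nabla P$ is then onto, so it can be made a non-zero normal to that hyperplane.

For Burgers, choose two neurons with independent values of $(u,u_y)$. Then $B$ has one eigenvalue of each sign.

For Navier-Stokes, take $w_l=(1,l)$ for $l=1,2,3$, and a common bias $b$ with $\sigma'(b)\sigma'''(b)\ne0$. The quadratic part of $P$ is
$$\sigma'(b)\sigma'''(b)\sum_{l<l'}\det(w_l,w_{l'})\big(\Vert w_l\Vert^2-\Vert w_{l'}\Vert^2\big)a_la_{l'}.$$
So $B$ has zero diagonal and $\det B=2B_{12}B_{13}B_{23}\ne0$. Two of its three eigenvalues have the same sign, which gives the hyperplane.

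### 5.3 The Resulting Thresholds

Theorems 1 and 2 now combine as follows.

**Corollary 1.** *For an equation in Table 1, let $n^*$ be the least width from which on no training data admit a trap. If $M\ge32qd\sqrt N$, then*
$$qN<n^*\le qN+M.$$

The traps are not caused by a lack of expressive power.

**Proposition 1.** *For the equations in Table 1 and $n\ge N+2M$, the loss attains zero for all training data. For inviscid Hamilton-Jacobi, we assume that the collocation points have distinct first coordinates.*

**Remark 3.** Inviscid Hamilton-Jacobi is a first-order equation. The derivative of Softplus is continuous, strictly increasing and bounded, with infimum zero, so it meets every activation hypothesis of Hosseini Dashtbayaz et al. [2024]. Its threshold is nevertheless about $dN$, as for Tanh. A bijective derivative does not lower the required width here.

## 6 Conclusion

For the equations considered here, about $N$ neurons suffice to attain zero loss, while about $qN$ are needed to exclude traps. The two widths agree for linear equations and can differ by a factor equal to the dimension for non-linear ones.

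Our results concern the worst case. The collocation points that create the traps are clustered, and we give no lower bound on the loss at a trap or on the size of its basin. We therefore do not claim that these traps explain any particular experiment. Sinusoidal activations, deeper networks, and the residual loss alone for the other equations remain open.

## Appendix A: Proofs of Theorem 1 and Proposition 1

By a *functional* we mean a finite linear combination of values of partial derivatives at points. The following lemma uses a standard argument [Pinkus, 1999].

**Lemma 4.** *For any $K$ linearly independent functionals, there are $K$ neurons on which their values form an invertible matrix.*

*Proof.* Otherwise a non-zero combination $\ell$ of them annihilates every $\sigma(w\cdot x+b)$. Differentiating in $w$ at $w=0$ gives $\sigma^{(|\gamma|)}(b)\,\ell(x^\gamma)=0$ for all $\gamma$ and $b$. Since $\sigma$ is not a polynomial, $\ell$ annihilates all polynomials. Hermite interpolation then gives $\ell=0$, a contradiction. ∎

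*Proof of Theorem 1.* Let $\mathcal A_i=\mathcal L_0+\sum_{h\ge1}(\partial_hG)\mathcal L_h$ be the linearization of $\mathcal D$ at $\hat u$, with coefficients evaluated at $x^i$. The $qN+M$ functionals
$$\mathcal A_iv(x^i),\qquad \mathcal L_hv(x^i)\quad(1\le h<q),\qquad v(z^l)$$
are linearly independent. Their values on the $n$ neurons form a matrix that is real analytic in $\mathcal W$. When the output weights and $b_{\rm out}$ vanish, the functionals do not depend on the hidden parameters. Lemma 4 therefore gives one $\mathcal W$ at which the matrix has full row rank. By analyticity, it has full row rank almost everywhere.

At such a point, choose a combination $v$ of the neurons with $\mathcal L_hv(x^i)=0$ for $1\le h<q$, and with $\mathcal A_iv(x^i)$ and $v(z^l)$ equal to the negatives of the current residuals. The first $q-1$ arguments of $G$ stay fixed along $\hat u+sv$. Each residual is thus affine in $s$ and is multiplied by $1-s$.

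Suppose that $\overline{\mathcal W}$ is a strict local minimum of positive loss. Take a closed ball around it on which $\phi>0$ and on whose boundary $\phi\ge\phi(\overline{\mathcal W})+\delta$, with $\delta>0$. Some full-rank point in the ball has loss below $\phi(\overline{\mathcal W})+\delta$. Its segment reaches zero loss, so it crosses the boundary of the ball without increasing the loss. This is a contradiction. ∎

*Proof of Proposition 1.* By Lemma 4, there are $M$ neurons with a combination $u_\xi$, linear in $\xi$, that takes any prescribed boundary values $\xi\in\mathbb R^M$.

For inviscid Hamilton-Jacobi, a function $v(t)$ satisfies $\mathcal D[u_g+v]=\mathcal D[u_g]+v'$. We prescribe $v'$ at the collocation points and require $v=0$ at the boundary points. By Lemma 4 in one variable, at most $N+M$ further neurons suffice.

In the other cases, the order $k$ of $\mathcal L_0$ is at least $2$ and exceeds the orders of the other $\mathcal L_h$. Choose $w$ so that the numbers $w\cdot x^i$ are distinct and the principal symbol $S(w)$ of $\mathcal L_0$ is non-zero. Choose $b$ with $\sigma^{(k)}(b)\ne0$, and set
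$$\hat u=u_\xi+\sum_{i=1}^Nc_iR^{-k}\sigma\big(Rw\cdot(x-x^i)+b\big).$$
As $R\to\infty$, the derivatives of the sum of orders $0,\dots,k-1$ tend to zero. Also $\sigma^{(k)}$ vanishes at $\pm\infty$. So the map from $(\xi,c)$ to the boundary values and the values $\mathcal D[\hat u](x^i)$ converges, locally in $C^1$, to
$$(\xi,c)\mapsto\Big(\xi,\ \big(\mathcal D[u_\xi](x^i)+S(w)\sigma^{(k)}(b)c_i\big)_i\Big).$$
This limit is a diffeomorphism. The given targets are therefore attained for large $R$. Unused neurons receive output weight zero. ∎

## Appendix B: Proofs of Lemmas 1, 2 and 3

We use two standard facts.

**(P)** A non-degenerate minimum persists under a sufficiently $C^2$-small perturbation of the function, and its displacement tends to zero with the perturbation.

**(F)** If $A$ is positive semidefinite and the symmetric matrix $B$ is positive definite on $\ker A$, then $A+\varepsilon B$ is positive definite for all small $\varepsilon>0$ [Debreu, 1952].

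*Proof of Lemma 1.* Put $\rho_i=\kappa_i(C_i(\overline{\mathcal W})-c_i)$. At $\overline{\mathcal W}$ we have $\rho\ne0$ and $\sum_i\rho_i\nabla C_i=0$. Moreover, $\sum_i\rho_i\nabla^2C_i$ is positive definite on the space orthogonal to all $\nabla C_i$. Take $c_i'=C_i(\overline{\mathcal W})-\varepsilon\rho_i$. The new loss is positive and critical at $\overline{\mathcal W}$, with Hessian
$$2\sum_i\nabla C_i\nabla C_i^\top+2\varepsilon\sum_i\rho_i\nabla^2C_i.$$
By (F), this is positive definite for small $\varepsilon>0$. ∎

*Proof of Lemma 2.* **Step 1: independence on a segment.** Fix $E_e$, and let $(\alpha_\Gamma,c_\Gamma)$ be the traces of its groups $\Gamma$. We claim that the functions
$$1,\qquad t,\qquad t^h\sigma^{(i)}(\alpha_\Gamma t+c_\Gamma)\quad(0\le h\le i\le2)\tag{3}$$
are linearly independent on $(0,1)$. A linear relation among them says that
$$\sum_\Gamma\sum_{i=0}^2p_{\Gamma,i}(t)\,\sigma^{(i)}(\alpha_\Gamma t+c_\Gamma)$$
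is affine in $t$, where $\deg p_{\Gamma,i}\le i$. Differentiate once. Since $p_{\Gamma,0}$ is constant, only $\sigma',\sigma'',\sigma'''$ occur. These are meromorphic, with poles of strictly increasing order exactly at the odd multiples of $\pi\sqrt{-1}$. The differentiated relation thus extends to $\mathbb C$.

Each group contributes infinitely many poles, whose real part is its centre. Different groups therefore share no pole. If $i$ is the largest index with $p_{\Gamma,i}\ne0$, then the term $\alpha_\Gamma p_{\Gamma,i}\sigma^{(i+1)}$ has poles that no other term can cancel. So all $p_{\Gamma,i}$ vanish, which proves the claim.

**Step 2: choice of the data.** There are at most $6H+2$ functions in (3). Choose equally many points $z^l=(t_l,v_e)$ on which their values form an invertible matrix. We can then choose numbers $\rho_l$ with $\sum\rho_l=\sum\rho_lt_l=0$, summing over this segment, such that
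$$B_e(\alpha,c)=\sum_{z^l\in E_e}\rho_l\,\sigma(\alpha t_l+c)$$
has value $0$, gradient $0$ and Hessian $\pm I_2$ at each $(\alpha_\Gamma,c_\Gamma)$. The sign is that of the output weights in $\Gamma$. Do this on every segment, and note that $\rho\ne0$.

Let $\bar u$ be the network at $\overline{\mathcal W}$, and set $g_l=\bar u(z^l)-\rho_l$. The functional $v\mapsto\sum_l\rho_lv(z^l)$ annihilates $\mathcal V$ and $\bar u$. Writing $\omega_j=(w_j,b_j)$, we obtain
$$\Psi:=\sum_l(\hat u(z^l)-g_l)^2=\Vert\rho\Vert^2+\sum_l(\hat u-\bar u)^2(z^l)+2\sum_ja_j\sum_eB_e(\tau_e\omega_j).$$

**Step 3: the Hessian of $\Psi$.** On the valley, $\hat u=\bar u$ on every segment. Hence $\Psi=\Vert\rho\Vert^2$ and $\nabla\Psi=0$ on the whole valley. The Hessian at $\overline{\mathcal W}$ is the quadratic form
$$2\sum_l\delta\hat u(z^l)^2+2\sum_j|\bar a_j|\sum_e\Vert\tau_e\,\delta\omega_j\Vert^2,$$
where $\delta\hat u$ is the first variation of the network.

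Suppose that this form vanishes. The $v_e$ affinely span $\mathbb R^{d-1}$, so every $\delta\omega_j$ is zero. By the choice of the points $z^l$, the $\delta a_j$ then sum to zero over each group, and the variation in $\mathcal V$ vanishes on each segment. That variation is zero by admissibility. The kernel of the Hessian is therefore exactly the direction space $Z$ of the valley.

**Step 4: adding $\Lambda$.** Write $\mathcal W=\overline{\mathcal W}+s+\xi$ with $s\in Z$ and $\xi\in Z^\perp$. By Step 3, $\partial_\xi^2\Psi$ is positive definite at the origin. The implicit function theorem gives a smooth solution $\xi(s,\eta)$ of $\partial_\xi(\Psi+\eta\Lambda)=0$ with $\xi(s,0)=0$. Let $\varphi(s,\eta)$ be the value of $\Psi+\eta\Lambda$ at this solution. Then
$$\varphi(s,0)=\Vert\rho\Vert^2,\qquad\partial_\eta\varphi(s,0)=\Lambda(\overline{\mathcal W}+s).$$
So $(\varphi-\Vert\rho\Vert^2)/\eta$ converges in $C^2$ near $s=0$ to $\Lambda(\overline{\mathcal W}+s)$ as $\eta\to0$.

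By (P), $\varphi(\cdot,\eta)$ has a non-degenerate minimum near $0$ for small $\eta>0$. The corresponding $\mathcal W$ is a critical point of $\Psi+\eta\Lambda$. The $\xi$-block of its Hessian is positive definite, and the Schur complement of that block is $\partial_s^2\varphi$. The full Hessian is thus positive definite. Finally, $\Psi$ at this point tends to $\Vert\rho\Vert^2>0$. ∎

*Proof of Lemma 3.* Suppose that the first $j-1$ terms have been chosen, and that their sum has a positive definite Hessian in $(a_1,\dots,a_{j-1})$. Apply Assumption 1 with $\zeta=\Pi\sum_{j'<j}a_{j'}^*$. By (F), there are a point $a_j^*$ and a real $\varepsilon$ for which $\nabla P\nabla P^\top+\varepsilon\nabla^2P$ is positive definite at $a_j^*$.

Put $f_j=P(a_j^*)-\varepsilon$. The Hessian of $(P-f_j)^2$ is then positive definite near $a_j^*$. Keeping $f_j$ fixed, move $a_j^*$ slightly so that neither $a_j^*$ nor $a_1^*+\dots+a_j^*$ has a zero entry.

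In the variables $(a_1,\dots,a_j)$, the Hessian of the earlier terms is positive semidefinite, and its kernel consists of the $a_j$-directions. The Hessian of the new term is positive definite on that kernel. By (F), a small $\kappa_j>0$ makes the total positive definite. After step $m-1$, set $a_m^*=-\sum_{j<m}a_j^*$. ∎

## Appendix C: Proof of Theorem 2

Let $v_1=0$, and let $v_2,\dots,v_d$ be the unit vectors of $\mathbb R^{d-1}$. The segments $E_1,\dots,E_d$ lie in $\partial\Omega$. Let $\chi_e(y)$ be the barycentric coordinates with respect to $v_1,\dots,v_d$. Put $x^0=(\frac12,\frac1d,\dots,\frac1d)$, where every $\chi_e$ equals $1/d$. Set $m=\lfloor\sqrt{n/q}\rfloor\le\sqrt N$, and assume first that $m\ge2$.

**Step 1: points and neurons.** Let $R$ be large. Take the $m(m-1)\le N$ collocation points
$$x^{ij}=x^0+R^{-1/2}(mi+j)\,(1,0,\dots,0),\qquad1\le i\le m,\quad1\le j<m.$$
Let $(w_l,b_l)$ be the neurons of Assumption 1. For $1\le i,j\le m$ and $1\le l\le q$, define a *grid neuron* $(i,j,l)$ with pre-activation
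$$Rw_l\cdot(x-x^0)+b_l-d\sqrt R\,\alpha_l\big(mi\,\chi_1(y)+j\,\chi_2(y)\big).\tag{4}$$
Its output weight is $R^\lambda$ times the $l$-th entry of a vector $a_{ij}\in\mathbb R^q$. Set $b_{\rm out}=0$. The trace of this neuron depends only on $(i,l)$ on $E_1$, only on $(j,l)$ on $E_2$, and only on $l$ on the other segments.

**Step 2: the limit $R\to\infty$.** The weight vector in (4) is $R(w_l+o(1))$. At $x^{i'j'}$, the pre-activation equals
$$b_l+\sqrt R\,\alpha_l\,(mi'+j'-mi-j).$$
Hence the scaled jet $\big(R^{-\lambda-|\gamma|}\partial^\gamma\hat u(x^{ij})\big)_\gamma$ converges to
$$\Phi a_{ij}+\Pi\sum_{(i',j')<(i,j)}a_{i'j'},\tag{5}$$
where pairs are ordered lexicographically. It follows that $R^{-\beta}\mathcal D[\hat u](x^{ij})$ converges to the value of $F_\lambda$ at (5). This is coefficientwise convergence of polynomials of bounded degree in $a$.

**Step 3: a minimum in the output weights.** With the quantities of Lemma 3, define
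$$\Lambda(\mathcal W)=\sum_{i=1}^m\sum_{j=1}^{m-1}\kappa_j\big(R^{-\beta}\mathcal D[\hat u](x^{ij})-f_j\big)^2 .$$
Freeze all other parameters, and restrict $a$ to the affine space
$$\mathcal S=\Big\{a:\ \sum_ja_{ij}=0\ \text{ for all }i,\quad\sum_ia_{ij}=ma_j^*\ \text{ for all }j\Big\}.$$
On $\mathcal S$, the rows $i'<i$ contribute nothing to (5). So $\Lambda$ converges on $\mathcal S$ to
$$\sum_{i=1}^m\Lambda_0(a_{i1},\dots,a_{i,m-1}).$$

Consider this limit at the point $a_{ij}=a_j^*$, which lies in $\mathcal S$. Its derivative along $\mathcal S$ is
$$\sum_{j<m}\nabla_{a_j}\Lambda_0(a^*)\cdot\sum_i\delta a_{ij}=0.$$
Its Hessian on $\mathcal S$ is positive definite by Lemma 3, since $\delta a_{im}$ is determined by the rest of row $i$. By (P), we can fix $R$ so large that all $x^{ij}$ lie in $\Omega$ and $\Lambda$ has a non-degenerate minimum on $\mathcal S$ with no zero output weight.

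**Step 4: alignment.** Add $n-qm^2<q(2m+1)$ *spare neurons* with $\alpha>0$ and small, fixed, non-zero output weights. Divide all neurons into classes. Grid neurons are in the same class if they have the same $l$ and output weights of the same sign, and each spare neuron forms its own class.

Add a small common shift to the biases in each class. Generic shifts ensure that different classes share no centre on any segment. By (P), the minimum on $\mathcal S$ persists with the same signs. Call the resulting parameter $\overline{\mathcal W}$.

Within a class, $\alpha$ is constant, so equal centres imply equal traces. Thus $\overline{\mathcal W}$ is $H$-aligned with
$$H=2qm+q(2m+1)\le5q\sqrt N.$$
For each $l$, every row is a union of groups on $E_1$, and every column is a union of groups on $E_2$. Each spare neuron is a group by itself. The valley therefore keeps the spare output weights fixed and keeps $a$ in $\mathcal S$. In particular, the restriction of $\Lambda$ to the valley has a non-degenerate minimum at $\overline{\mathcal W}$.

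If $m\le1$, then $n<4q$, and we use only spare neurons and $\Lambda=0$. The valley is a single point, and the same bound on $H$ holds.

**Step 5: conclusion.** Lemma 2 gives a trap for a weighted version of (1) with at most $d(6H+2)\le32qd\sqrt N$ boundary points. Add further collocation and boundary points, with weight zero, to reach $N$ and $M$. Lemma 1 gives a trap for the unweighted loss (1). By (P), a trap exists for all nearby training data. ∎

## Appendix D: Proof of Theorem 3

Proposition 1 with $M=0$ shows that zero loss is attained. Theorem 1 with $q=2$ and $M=0$ gives the last assertion. It remains to construct the trap. We take $C\ge3$, so that the hypothesis forces $n\ge N\ge9$.

**Step 1: two more segments.** By Section 5.1, Assumption 1 holds with $q=2$. Carry out Steps 1–4 of Appendix C with $n-1$ neurons, so that $m=\lfloor\sqrt{(n-1)/2}\rfloor\ge2$. Here $\chi_1=1-y$ and $\chi_2=y$, and all points $x^{ij}$ lie on $y=\frac12$. In Step 4, align the network on the four segments
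$$y=0,\qquad y=1,\qquad y=\frac m{m+1},\qquad y=\frac{2m}{2m+1}.$$
By (4), the traces within a class depend only on $i+j$ on the third segment and only on $i+2j$ on the fourth. The network is therefore $H$-aligned with $H=O(m)$. The additional groups only shrink the valley.

**Step 2: an admissible space.** For $\varepsilon>0$, let $h(y)=\tanh(\varepsilon(y-\frac12))$, and set
$$\mathcal V=\operatorname{span}\{1,\ h,\ 1-h^2,\ (1-h^2)y,\ (1-h^2)t\}.$$
These functions are affine on each segment. If a combination of them vanishes on the segments, then its last coefficient is zero. With $s=\varepsilon(y-\frac12)$, the first four functions span the same space as
$$1,\qquad\tanh s,\qquad\tanh^2s,\qquad\tanh s-s(1-\tanh^2s).$$
These vanish at $s=0$ to orders exactly $0,1,2,3$. After rescaling, their values on the four segments converge to an invertible Vandermonde matrix as $\varepsilon\to0$. We fix $\varepsilon$ so small that $\mathcal V$ is five-dimensional and admissible.

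Let $\tilde u$ denote the model consisting of the $n-1$ neurons plus an element of $\mathcal V$. Lemma 2 gives $O(m)$ points $z^l$ on the four segments and a trap for a loss of the form
$$\sum_{i,j}\kappa_{ij}\big(\mathcal D[\tilde u](x^{ij})-f_{ij}\big)^2+\sum_l\big(\tilde u(z^l)-g_l\big)^2,\qquad\kappa_{ij}>0.\tag{6}$$

**Step 3: one large neuron.** Let $\hat u$ consist of the $n-1$ neurons, a constant $b_{\rm out}$, and the term
$$(U+a_0)\tanh\Big(\varepsilon\big(y-\tfrac12\big)+\frac{\xi_0+\xi_1y+\xi_2t}{U}\Big).$$
For each $U>0$, this is an invertible affine reparameterization of the networks of width $n$. As $U\to\infty$, the displayed term equals
$$Uh+a_0h+(1-h^2)(\xi_0+\xi_1y+\xi_2t)+O(1/U).$$
The error bound holds locally uniformly, with all derivatives in the inputs and the parameters. We identify $(b_{\rm out},a_0,\xi_0,\xi_1,\xi_2)$ with coordinates on $\mathcal V$, so that
$$\hat u=Uh+\tilde u+O(1/U).$$

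At $x^{ij}$ we have $h=h''=0$, and hence $\mathcal D[\hat u](x^{ij})\to\mathcal D[\tilde u](x^{ij})$. At $z^l$ we have $h\ne0$, and expanding the cube gives
$$\frac{\mathcal D[\hat u]-U^3h^3}{3U^2h^2}(z^l)\longrightarrow\tilde u(z^l).$$
Both limits hold locally in $C^2$ with respect to the parameters. So (6) is a local $C^2$ limit of weighted residual losses for $\hat u$ with collocation points $x^{ij}$ and $z^l$. By (P), such a loss has a trap for large $U$. By (P) again, the points on $y=0$ and $y=1$ can be moved slightly into $\Omega$.

**Step 4: counting.** We have used
$$m(m-1)+O(m)\le n/2+O(\sqrt N)$$
collocation points, with absolute implied constants. This is at most $N$ if $n\le2N-C\sqrt N$ and $C$ is large enough. Lemma 1 adds the remaining points and removes the weights. Finally, (P) gives an open set of collocation data. ∎
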